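# A Short Proof that Width and Depth Limits Commute During Training in Linear Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Hayou recently proved that the width and depth limits of a linear residual network with $1/\sqrt{\text{depth}}$ branch scaling commute during training. After any fixed number of clipped gradient steps, the output at width $n$ and depth $L$ is within $O(n^{-1/2}+L^{-1/2})$ of a deterministic limit in $\mathbb L_2$. Their proof passes through a matrix stochastic differential equation, a surrogate network, and a limiting system built from free probability. We give a short, self-contained proof that needs none of these. It consists of a Gaussian change of measure, a count of Wick pairings, and an induction on scalar inner products. The same argument gives the stronger rate $n^{-1/2}+L^{-1}$ in every $\mathbb L_p$, and we show that this rate is sharp.

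## 1 Introduction

A residual network can be enlarged in width and in depth, and its limiting behavior may depend on how the two are balanced. When the residual branches are scaled by $L^{-1/2}$, Hayou and Yang [2] showed that the balance does not matter at initialization. Zhang and Hayou [1, Theorem 4.1] extended this to linear networks trained by clipped gradient descent. The difficulty is that a single gradient step makes every layer depend on all the others.

To our knowledge, theirs is the only existing proof. It first compares the trained network with a continuous-depth model driven by a matrix Brownian motion, using operator-norm estimates that are uniform in width. It then compares that model with a surrogate, and the surrogate with a system driven by a free circular Brownian motion. Each comparison needs its own estimates, and together they occupy Appendices B, C, E and F of [1].

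We show that no intermediate model is needed. The inner products of the hidden states of the *finite* network satisfy exact linear Volterra equations, whose coefficients involve only earlier training steps. One induction therefore proves that they all converge, given two facts. The first is a moment bound for the trained states, which we get from a Gaussian change of measure. The second is the convergence of certain bilinear forms at initialization, which we get directly from Wick's formula. The proof uses no stochastic calculus, no free probability, and no bound on the operator norm of a random matrix.

The argument also improves the depth rate from $L^{-1/2}$ to $L^{-1}$, the rate observed experimentally in [1, Section 5.2].

**Related Work.** The closest work is [1]. We use none of its results, but we keep several of its ideas: variation of constants around the initial weights, the reduction to products of initial propagators, Wick expansions whose total weight is bounded uniformly in the mesh, and moments of order proportional to the width. The Lipschitz form of the clipping factor appears in its Appendix F.3.

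Our change of measure is the standard proof of Wang's dimension-free Harnack inequality [3] for the Euclidean heat semigroup. Our count of pairings is a version of Wigner's moment method [4]. Chizat, Colombo, Fernández-Real and Figalli [5] applied the moment method to trained linear networks of fixed depth. Large-dimension limits of matrix products like ours are studied, in the complex case, in [6, 7].

Training under the $L^{-1/2}$ scaling was described in [8, 9], and Bordelon and Pehlevan [10] derived mean-field equations for linear networks by methods from physics. Yao, Wu and Gao [11] study nonlinear networks by Gaussian conditioning, under nondegeneracy assumptions. For the different branch scaling $L^{-1}$, Chaintron, Chizat and Maass [12] prove a joint limit. In that setting, Gibson and Reisinger [13] show that outputs converge faster than hidden states, also by an induction on scalar quantities.

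## 2 Setup and Notation

### 2.1 Model and parameterization

The setting is that of [1]. Fix a nonzero input $x\in\mathbb R^d$ and a target $y_\star\in\mathbb R$. The weights $W_0\in\mathbb R^{n\times d}$, $W_1,\dots,W_L\in\mathbb R^{n\times n}$ and $\xi\in\mathbb R^n$ have independent centered Gaussian entries, of variances $1/d$, $1/n$ and $1$ respectively. Thus $Y_0:=W_0x\sim\mathcal N(0,q_0I_n)$, where $q_0=\|x\|_2^2/d$. We write

$$
h=L^{-1},\qquad \delta=n^{-1/2}+L^{-1},\qquad \langle u,v\rangle_n=n^{-1}u^\top v,\qquad \|u\|_n^2=\langle u,u\rangle_n,
$$

and $\|Z\|_{\mathbb L_p}=(\mathbb E|Z|^p)^{1/p}$. Constants never depend on $n$ or $L$.

Only $W_1,\dots,W_L$ are trained. Let $W_\ell^{(k)}$ be their values after $k$ steps, and let $A_\ell^{(k)}=I+\sqrt h\,W_\ell^{(k)}$. The forward states, backward states and output are

$$
Y_\ell^{(k)}=A_\ell^{(k)}\cdots A_1^{(k)}Y_0,\qquad
B_\ell^{(k)}=\big(A_L^{(k)}\cdots A_{\ell+1}^{(k)}\big)^\top\xi,\qquad
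f_{n,L}^{(k)}=\langle\xi,Y_L^{(k)}\rangle_n .
$$

### 2.2 Training dynamics

Fix a learning rate $\eta>0$ and a clipping radius $\tau>0$. We omit the superscript $\tau$ used in [1]. Clipped gradient descent on the loss $\frac12(f_{n,L}-y_\star)^2$ is

$$
W_\ell^{(k+1)}=W_\ell^{(k)}-\frac{\gamma_k\sqrt h}{n}\,B_\ell^{(k)}\big(Y_{\ell-1}^{(k)}\big)^\top,
\qquad \gamma_k=\eta\,\varepsilon_k\,\psi(\varepsilon_k^2J_k),
\tag{1}
$$

where

$$
\varepsilon_k=f_{n,L}^{(k)}-y_\star,\qquad
J_k=h\sum_{\ell=1}^L\|Y_{\ell-1}^{(k)}\|_n^2\,\|B_\ell^{(k)}\|_n^2,\qquad
\psi(z)=\frac{\tau}{\sqrt{\max\{z,\tau^2\}}}.
$$

Here $\varepsilon_k^2J_k$ is the squared norm of the gradient. The convergence proof uses two properties of clipping. First, $\psi$ is Lipschitz on $\mathbb R$. Second, each step has length at most $\eta\tau$, so

$$
\Big(\sum_{\ell=1}^L\|W_\ell^{(k)}-W_\ell\|_F^2\Big)^{1/2}\le k\eta\tau .
\tag{2}
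$$

## 3 Width–Depth Commutativity during Training

**Theorem 3.1 (Commutativity during training).** *There are deterministic numbers $f_\infty^{(0)},f_\infty^{(1)},\dots$ with the following property. For every integer $T\ge0$ and every $p\in[1,\infty)$, there is a constant $C=C(T,p,\eta,\tau,q_0,y_\star)$ such that, for all $n,L\ge1$,*

$$
\max_{0\le k\le T}\big\|f_{n,L}^{(k)}-f_\infty^{(k)}\big\|_{\mathbb L_p}\le C\big(n^{-1/2}+L^{-1}\big).
$$

Taking $p=2$ and using $L^{-1}\le L^{-1/2}$ gives [1, Theorem 4.1]. In particular, the output has the same limit along every sequence with $\min\{n,L\}\to\infty$, which is the meaning of commutativity.

**Remark 3.2 (Sharpness in width and depth).** If $y_\star\neq0$, $T\ge1$ and $p\ge2$, the left side is also at least $c\,(n^{-1/2}+L^{-1})$ for some constant $c>0$. This is proved in Appendix D.

### 3.1 Understanding the coupling between layers

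We first rewrite the finite network in a continuous depth variable, without any approximation. Assign to layer $\ell$ the *cell* $[(\ell-1)h,\ell h]$. For $s,t\in[0,1]$, put $t^-=h\lfloor Lt\rfloor$, $t^+=h\lceil Lt\rceil$, and

$$
Y^{(k)}(t)=Y^{(k)}_{\lfloor Lt\rfloor},\qquad
B^{(k)}(t)=B^{(k)}_{\lceil Lt\rceil},\qquad
S_{s,t}=A^{(0)}_{\lfloor Lt\rfloor}\cdots A^{(0)}_{\lceil Ls\rceil+1}.
$$

The propagator $S_{s,t}$ is the product of the initial layers whose cells lie in $[s,t]$. It is the identity if there are none, in particular if $s>t$. Set

$$
Q_{rk}(t)=\langle Y^{(r)}(t),Y^{(k)}(t)\rangle_n,\qquad
R_{rk}(t)=\langle B^{(r)}(t),B^{(k)}(t)\rangle_n .
$$

For $s$ in the interior of cell $\ell$ we have $Y^{(k)}(s)=Y^{(k)}_{\ell-1}$ and $B^{(k)}(s)=B^{(k)}_\ell$. For such $s$, (1) gives

$$
\begin{aligned}
Y_\ell^{(k)}&=A_\ell^{(0)}Y_{\ell-1}^{(k)}-h\sum_{r<k}\gamma_rQ_{rk}(s)\,B^{(r)}(s),\\
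B_{\ell-1}^{(k)}&=\big(A_\ell^{(0)}\big)^\top B_\ell^{(k)}-h\sum_{r<k}\gamma_rR_{rk}(s)\,Y^{(r)}(s).
\end{aligned}
$$

Unrolling these recursions yields the exact identities

$$
\begin{aligned}
Y^{(k)}(t)&=S_{0,t}Y_0-\sum_{r<k}\int_0^{t^-}\gamma_rQ_{rk}(s)\,S_{s,t}B^{(r)}(s)\,ds,\\
B^{(k)}(t)&=S_{t,1}^\top\xi-\sum_{r<k}\int_{t^+}^1\gamma_rR_{rk}(s)\,S_{t,s}^\top Y^{(r)}(s)\,ds.
\end{aligned}
\tag{3}
$$

Step $k$ enters the right sides only through the scalars $Q_{rk}$ and $R_{rk}$. Taking the inner product of the first identity with $Y^{(a)}(t)$, for $a<k$, gives

$$
Q_{ak}(t)=\langle Y^{(a)}(t),S_{0,t}Y_0\rangle_n-\sum_{r<k}\int_0^{t^-}\gamma_r\,\langle Y^{(a)}(t),S_{s,t}B^{(r)}(s)\rangle_n\,Q_{rk}(s)\,ds .
\tag{4}
$$

This is a linear Volterra system for $(Q_{ak})_{a<k}$. Its coefficients are inner products of *earlier* states with a propagator inserted between them. We will therefore carry all such inner products through the induction, allowing any number of inserted propagators.

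### 3.2 Proof Overview

The following definition names the kind of convergence that the induction preserves.

**Definition 1 (Regular families).** Let $Z=Z_{n,L}(\mathbf t)$ be a family of jointly measurable real random functions of $\mathbf t\in[0,1]^j$, where $j\ge0$ is fixed. We call $Z$ *regular* if there is a bounded measurable deterministic function $\bar Z$, independent of $n$ and $L$, such that for every $p\in[1,\infty)$,

$$
\sup_{\mathbf t}\|Z_{n,L}(\mathbf t)-\bar Z(\mathbf t)\|_{\mathbb L_p}\le C_p\,\delta\qquad\text{for all }n,L\ge1 .
$$

Theorem 3.1 says exactly that each $f^{(k)}_{n,L}$ is regular. We deduce it from three propositions, proved independently of one another in Appendices A, B and C.

**Proposition 3.3 (Moments of the trained states).** *For every $k$ and every $p<\infty$, the random variables $\|Y_\ell^{(k)}\|_n$ and $\|B_\ell^{(k)}\|_n$ are bounded in $\mathbb L_p$, uniformly in $n$, $L$ and $\ell$.*

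A *word* is a product $P=P_1\cdots P_m$, with $m\ge0$, in which each factor $P_a$ is $S_{s_a,t_a}$ or its transpose. The length and the pattern of transposes are fixed, and $P$ is viewed as a function of its $2m$ endpoints.

**Proposition 3.4 (Words at initialization).** *For every word $P$ and all $U,U'\in\{Y_0,\xi\}$, the family $\langle U,PU'\rangle_n$ is regular.*

**Proposition 3.5 (Operations on regular families).**

1. *Sums, products and Lipschitz functions of regular families are regular. Regularity is also preserved by identifying variables, fixing them, or adding unused ones.*
2. *If $Z(s,\mathbf t)$ is regular, so are $\int_0^{t^-}Z(s,\mathbf t)\,ds$ and $\int_{t^+}^1Z(s,\mathbf t)\,ds$, as functions of $(t,\mathbf t)$.*
3. *Let $Z(t)$ be a random vector of fixed dimension, bounded in every $\mathbb L_p$ uniformly in $n$, $L$ and $t$. Suppose that*
$$
Z(t)=F(t)+\int_0^{t^-}K(t,s)Z(s)\,ds,
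$$
*where the entries of $F$ and $K$ are regular. Then the entries of $Z$ are regular. The same holds with $\int_{t^+}^1$ in place of $\int_0^{t^-}$.*

**Proof of Theorem 3.1.** Let $\mathcal U_k$ consist of $Y_0$, $\xi$, and the functions $Y^{(r)}(\cdot)$ and $B^{(r)}(\cdot)$ for $r<k$. We prove the following statement by induction on $k$.

> $(\mathrm H_k)$ Each $\gamma_r$ with $r<k$ is regular. For every word $P$ and all $U,U'\in\mathcal U_k$, the family $\langle U,PU'\rangle_n$ is regular as a function of all the depth variables in $U$, $P$ and $U'$.

Proposition 3.4 is $(\mathrm H_0)$. Assume $(\mathrm H_k)$.

*The coefficients in (3).* The free term and the kernel of (4) are regular by $(\mathrm H_k)$. The unknowns have bounded moments by Proposition 3.3 and Cauchy–Schwarz. Hence $Q_{ak}$ is regular for each $a<k$, by Proposition 3.5(3). Pairing the second identity in (3) with $B^{(a)}(t)$ shows in the same way that $R_{ak}$ is regular.

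*The new inner products.* Let $U,U'\in\mathcal U_{k+1}$. In $\langle U,PU'\rangle_n$, replace each occurrence of $Y^{(k)}$ or $B^{(k)}$ by the right side of (3). The result is a finite sum of terms, each with at most two integrations. Each integrand is a product of factors $\gamma_r$, $Q_{rk}$, $R_{rk}$ with $r<k$, and one inner product

$$
\langle P'V,\,PP''V'\rangle_n=\langle V,\,(P')^\top PP''V'\rangle_n,
$$

where $V,V'\in\mathcal U_k$ and $P',P''$ are words. Since $(P')^\top PP''$ is a word, this inner product is regular by $(\mathrm H_k)$. Parts 1 and 2 of Proposition 3.5 show that $\langle U,PU'\rangle_n$ is regular.

*The output and the next update.* In particular,

$$
f_{n,L}^{(k)}=\langle\xi,Y^{(k)}(1)\rangle_n\qquad\text{and}\qquad J_k=\int_0^1Q_{kk}(s)R_{kk}(s)\,ds
$$

are regular. Since $\psi$ is Lipschitz, $\gamma_k=\eta\varepsilon_k\psi(\varepsilon_k^2J_k)$ is regular too. This gives $(\mathrm H_{k+1})$, and shows that $f_{n,L}^{(k)}$ is regular for every $k$. ∎

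Appendix E applies the same argument to finite training sets, test inputs and vector-valued outputs.

## 4 Conclusion

The commutativity theorem of Zhang and Hayou can be proved by working only with the finite network and the limits of its scalar inner products. The rate $L^{-1/2}$ in [1] comes from a pathwise comparison with a stochastic differential equation. Removing that comparison shortens the proof and gives the sharp rate $n^{-1/2}+L^{-1}$. Linearity is used throughout, and we make no claim about nonlinear networks.

## Appendix A Moment Control during Training

This section proves Proposition 3.3. By (2), the trained weights stay in a ball around the initialization. We bound the state on the whole ball at once, so the dependence created by training plays no role.

We may assume that $p$ is a positive integer. Put $m=pn$ and $\Lambda=k\eta\tau$. For an $L$-tuple of matrices $V$, let $|V|^2=\sum_\ell\|V_\ell\|_F^2$, with associated inner product $V\cdot V'$. Let $Y_\ell[V]$ denote the forward state computed from $Y_0$ with residual weights $V$.

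**Removing the update.** Let $W'$ be an independent copy of $W=(W_1,\dots,W_L)$, and let $\mathbb E'$ denote expectation over $W'$ alone. The state is affine in each layer separately, and the layers of $W'$ are independent and centered. Therefore, for any fixed $W$, $Y_0$ and $V$,

$$
Y_\ell[W+V]=\mathbb E'\,Y_\ell[W+V+W']=\mathbb E'\big(\rho\,Y_\ell[W+W']\big),
\qquad \rho=e^{\,nV\cdot W'-n|V|^2/2}.
$$

The second equality is a translation of the Gaussian density. For the exponent $\theta=2m/(2m-1)$ conjugate to $2m$, and for $|V|\le\Lambda$,

$$
(\mathbb E'\rho^\theta)^{1/\theta}=\exp\Big(\frac{n|V|^2}{2(2m-1)}\Big)\le e^{\Lambda^2/2}.
$$

Hölder's inequality now gives

$$
\|Y_\ell[W+V]\|_n^{2m}\le e^{m\Lambda^2}\,\mathbb E'\|Y_\ell[W+W']\|_n^{2m}.
$$

This holds for every $W$, $Y_0$ and $|V|\le\Lambda$, and the right side does not involve $V$. We may thus take $V=W^{(k)}-W$ and then take expectations. Since $W+W'$ has the law of $\sqrt2\,W$,

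$$
\mathbb E\|Y_\ell^{(k)}\|_n^{2m}\le e^{m\Lambda^2}\,\mathbb E\|Y_\ell[\sqrt2\,W]\|_n^{2m}.
\tag{5}
$$

**Moments of an untrained network.** Let $g\sim\mathcal N(0,I_n)$. By Taylor expansion, every polynomial $F$ satisfies $\mathbb EF(v+\sigma g)=\sum_j\frac{(\sigma^2/2)^j}{j!}\Delta^jF(v)$. Since $\Delta\|v\|_2^{2i}=2i(n+2i-2)\|v\|_2^{2i-2}$, it follows that

$$
\mathbb E\|v+\sigma g\|_2^{2m}\le\sum_{j=0}^m\binom mj\sigma^{2j}(n+2m)^j\|v\|_2^{2m-2j}.
$$

Dividing by $n^m$ gives

$$
\mathbb E\|v+\sigma g\|_n^{2m}\le\big(\|v\|_n^2+(1+2p)\sigma^2\big)^m .
\tag{6}
$$

Given $Y_{\ell-1}[\sqrt2\,W]=v$, the next state has the law of $v+\sqrt{2h}\,\|v\|_n\,g$. Also, $Y_0$ has the law of $\sqrt{q_0}\,g$. Applying (6) to each layer and to $Y_0$, we obtain

$$
\mathbb E\|Y_\ell[\sqrt2\,W]\|_n^{2m}\le\Big((1+2p)\,q_0\,\big(1+2h(1+2p)\big)^L\Big)^m .
$$

Together with (5) and $p\le2m$, this yields

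$$
\big\|\,\|Y_\ell^{(k)}\|_n\big\|_{\mathbb L_p}\le\sqrt{(1+2p)q_0}\;e^{1+2p+\Lambda^2/2}.
$$

The backward states are the forward states of the network with input $\xi$ and with the layers transposed and reversed. This operation preserves both (2) and the law of $W$. The same bound therefore holds for $B_\ell^{(k)}$, with $1$ in place of $q_0$. ∎

## Appendix B Words at Initialization

This section proves Proposition 3.4. Up to a constant factor, the quantity in question is

$$
G=u^\top P_1\cdots P_m\,v,\qquad u,v\in\{Y_0/\sqrt{nq_0},\ \xi/\sqrt n\}.
$$

The entries of these two vectors and of the matrices $W_\ell$ are independent $\mathcal N(0,1/n)$ variables. We use Wick's formula [14]: the expectation of a product of centered jointly Gaussian variables is the sum, over all pairings of the factors, of the product of the covariances of the pairs.

### B.1 Diagrams

Expand every $A_\ell^{(0)}=I+\sqrt h\,W_\ell$ in every factor $P_a$. This writes $G$ as a finite sum of monomials

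$$
h^{j/2}\sum_{i_0,\dots,i_j=1}^n u_{i_0}(X_1)_{i_0i_1}\cdots(X_j)_{i_{j-1}i_j}v_{i_j},
$$

where each of $X_1,\dots,X_j$ is some $W_\ell$ or $W_\ell^\top$. Draw such a monomial as a polygon with vertices $o,i_0,\dots,i_j$, where $o$ is an extra root vertex. Its $j+2$ sides carry $u,X_1,\dots,X_j,v$, in that order.

By Wick's formula, $\mathbb EG^p$ is a sum over *diagrams*. A diagram consists of $p$ monomials, drawn as polygons with a common root, and a pairing of their sides. Paired sides must carry the same vector, or the same $W_\ell$ up to transposition. The *weight* of a diagram is the product of the prefactors $h^{j/2}$ of its monomials.

**The power of $n$.** Glue the paired sides together: row end to row end and column end to column end for entries of $W_\ell$, and root to root for vectors. The result is a connected multigraph with $E$ edges, one for each pair, and $w$ vertices other than the root. Each pair has covariance $1/n$, and each of the $w$ vertices is a free summation index. The diagram therefore contributes its weight times $n^{-c}$, where $c=E-w$.

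For a connected multigraph with $E$ edges and $w+1$ vertices, $E-w$ is the dimension of the *cycle space*. This is the vector space over $\mathbb F_2$ of edge sets with even degree at every vertex, with loops counted twice. In particular, $c$ is a nonnegative integer.

**The total weight.** A given $W_\ell$ occurs at most once in each of the $pm$ propagators in $G^p$. A pair of matrix sides is thus specified by a *link* $(\ell,\{a,b\})$, where $a\neq b$ label two of these propagators. There are at most $L\binom{pm}2$ possible links. A diagram is determined by its set of links and the pairing of its $2p$ vector sides, and its weight is $h^{\#\text{links}}$. Hence

$$
\sum_{\text{diagrams}}\text{weight}\le(2p-1)!!\,(1+h)^{L\binom{pm}2}\le(2p-1)!!\,e^{\binom{pm}2}.
\tag{7}
$$

### B.2 Fluctuation bound

Let $p$ be even. Call a polygon *isolated* if its sides are paired only among themselves. The index sums of an isolated polygon factor out. So, for $I\subset\{1,\dots,p\}$, the diagrams in which every polygon of $I$ is isolated sum to $(\mathbb EG)^{|I|}\,\mathbb EG^{p-|I|}$. By inclusion–exclusion, $\mathbb E(G-\mathbb EG)^p$ is the sum over the diagrams with no isolated polygon.

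We claim that such a diagram has $c\ge p/2$. After gluing, polygon $i$ is a closed walk that uses each edge at most twice. The set $z_i$ of edges that it uses exactly once therefore lies in the cycle space. This set is nonempty because the polygon is not isolated.

Pick a polygon $i$ and an edge of $z_i$, and discard the two polygons that use this edge. Repeat with the remaining polygons until none is left, which takes at least $p/2$ rounds. The edge picked in one round belongs to none of the sets $z_i$ picked later. The picked sets are therefore linearly independent, which proves the claim.

By (7), we conclude that

$$
\mathbb E(G-\mathbb EG)^p\le(2p-1)!!\,e^{\binom{pm}2}\,n^{-p/2},
\tag{8}
$$

uniformly in $L$ and in the endpoints.

### B.3 Limit of the mean

If $u\neq v$, then $\mathbb EG=0$ and we set $\bar G=0$. Suppose that $u=v$, take $p=1$, and put $N=\binom m2$.

By (7), the diagrams with $c\ge1$ contribute at most $e^N/n$. The diagrams with two links in the same layer contribute at most $L(Nh)^2e^N=N^2e^Nh$, as one sees by choosing that layer, then the two links, and then the other links.

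In each remaining diagram, list the links as $(\ell_1,\alpha_1),\dots,(\ell_r,\alpha_r)$ with $\ell_1<\dots<\ell_r$. Within each propagator the layers appear in monotone order. Hence the sequence $\alpha=(\alpha_1,\dots,\alpha_r)$ alone determines the order of the sides, their transposes and their pairing. In particular, $c=c(\alpha)$ depends only on $\alpha$.

Write $I_{\{a,b\}}=[s_a,t_a]\cap[s_b,t_b]$, and define

$$
D_\alpha=\{z\in[0,1]^r:\ z_1<\dots<z_r,\ \ z_i\in I_{\alpha_i}\text{ for all }i\}.
$$

The layers $\ell_1<\dots<\ell_r$ can occur with $\alpha$ exactly when cell $\ell_i$ lies in $I_{\alpha_i}$ for every $i$. Equivalently, the open cube $\prod_i((\ell_i-1)h,\ell_ih)$ lies in $D_\alpha$. Each such choice has weight $h^r$, the volume of its cube. The total weight attached to $\alpha$ is thus the volume of the grid cubes contained in $D_\alpha$.

Almost every point of $D_\alpha$ outside these cubes has two coordinates in the same cell, or has a coordinate in a cell whose interior contains one of the $2m$ endpoints. This condition defines a permutation-invariant subset of $[0,1]^r$ of volume at most $(r^2+2mr)h$. Its intersection with $\{z_1<\dots<z_r\}$ therefore has volume at most $(r^2+2mr)h/r!$.

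There are $N^r$ sequences $\alpha$ of length $r$, and $\operatorname{vol}(D_\alpha)\le1/r!$. Consequently,

$$
\bar G:=\sum_{r\ge0}\ \sum_{|\alpha|=r,\ c(\alpha)=0}\operatorname{vol}(D_\alpha),
$$

with the term $r=0$ equal to $1$, is a measurable function of the endpoints bounded by $e^N$. It does not depend on $n$ or $L$, and

$$
|\mathbb EG-\bar G|\le\frac{e^N}{n}+N^2e^Nh+h\sum_{r\ge1}\frac{N^r(r^2+2mr)}{r!}\le C_m\,\delta .
$$

Together with (8), this shows that $G$ is regular. ∎

## Appendix C Operations on Regular Families

This section proves Proposition 3.5. Since $\delta\le2$, every regular family is uniformly bounded in each $\mathbb L_p$.

**Part 1.** For products, apply Hölder's inequality to

$$
ZZ'-\bar Z\bar Z'=(Z-\bar Z)Z'+\bar Z(Z'-\bar Z').
$$

The other assertions are immediate from the definition.

**Part 2.** By Minkowski's inequality and $0\le t-t^-\le h$,

$$
\Big\|\int_0^{t^-}Z\,ds-\int_0^t\bar Z\,ds\Big\|_{\mathbb L_p}\le C_p\,\delta+h\sup|\bar Z| .
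$$

The integral over $[t^+,1]$ is treated in the same way.

**Part 3.** Since $\bar F$ and $\bar K$ are bounded, the deterministic equation

$$
\bar Z(t)=\bar F(t)+\int_0^t\bar K(t,s)\bar Z(s)\,ds
$$

has a bounded measurable solution, given by its Picard series. Subtracting the two equations gives

$$
Z(t)-\bar Z(t)=(F-\bar F)(t)+\int_0^{t^-}(K-\bar K)Z\,ds-\int_{t^-}^t\bar KZ\,ds+\int_0^t\bar K\,(Z-\bar Z)\,ds .
$$

The first three terms are $O(\delta)$ in $\mathbb L_p$, by Hölder's inequality and the assumed moment bounds on $Z$. The kernel in the last term is deterministic and bounded. The bounded function $\omega(t)=\|Z(t)-\bar Z(t)\|_{\mathbb L_p}$ therefore satisfies

$$
\omega(t)\le C\delta+C\int_0^t\omega(s)\,ds .
$$

Gronwall's inequality gives $\omega(t)\le Ce^C\delta$. The version with $\int_{t^+}^1$ follows by replacing $t$ with $1-t$. ∎

## Appendix D Sharpness of the Rates

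This section proves Remark 3.2. Let $\mathcal E_k=\|f_{n,L}^{(k)}-f_\infty^{(k)}\|_{\mathbb L_2}$.

Each initial layer multiplies the expected squared norm of a state by $1+h$. As observed in [1, Remark 4.2], this gives $\mathbb E|f_{n,L}^{(0)}|^2=q_0(1+h)^L/n$. Hence $f_\infty^{(0)}=0$ and $\mathcal E_0\ge\sqrt{q_0/n}$.

For $k=1$, write $Z\approx Z'$ if $Z-Z'$ is $O(n^{-1/2})$ in every $\mathbb L_p$, uniformly in $L$ and in the depth variables. By (8), each bilinear form in Proposition 3.4 is $\approx$ its mean. Thus

$$
f_{n,L}^{(0)}\approx0,\qquad\langle Y^{(0)}(t),S_{s,t}B^{(0)}(s)\rangle_n\approx0,
$$

and, for $s$ in the interior of cell $\ell$,

$$
Q_{00}(s)\approx q_0(1+h)^{\ell-1},\qquad R_{00}(s)\approx(1+h)^{L-\ell}.
$$

It follows that $J_0\approx j_L:=q_0(1+h)^{L-1}$ and $\gamma_0\approx-\eta y_\star\psi(y_\star^2j_L)$. By (4) and Proposition 3.3, we also have $Q_{01}\approx Q_{00}$. Pairing the first identity in (3) with $\xi$ at $t=1$ now gives

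$$
f_{n,L}^{(1)}=f_{n,L}^{(0)}-\gamma_0\int_0^1Q_{01}(s)R_{00}(s)\,ds\approx\phi(j_L),
\qquad
\phi(j):=\eta\operatorname{sgn}(y_\star)\min\{|y_\star|\,j,\ \tau\sqrt j\}.
$$

So $f_\infty^{(1)}=\phi(q_0e)$. When clipping is inactive, this is the value $\eta y_\star q_0e$ found in [1].

If $y_\star\neq0$, then $\phi$ is monotone on $[q_0,q_0e]$, with slope bounded away from zero. Moreover, $q_0e-j_L\ge q_0(e-e^{1-h})\ge q_0h$. Hence $\mathcal E_1\ge c'h-Cn^{-1/2}$ for some $c'>0$. Combined with $n^{-1/2}\le\mathcal E_0/\sqrt{q_0}$, this bounds both $n^{-1/2}$ and $h$ by a constant multiple of $\max\{\mathcal E_0,\mathcal E_1\}$. ∎

## Appendix E Finite Training Sets and Vector-Valued Outputs

Fix inputs $x_1,\dots,x_M$, and let $\xi_1,\dots,\xi_D$ be independent standard Gaussian readouts. Let $Y_i^{(k)}$ be the forward state started from $W_0x_i$, and $B_a^{(k)}$ the backward state started from $\xi_a$. The outputs are $f^{(k)}_{ai}=\langle\xi_a,Y_i^{(k)}(1)\rangle_n$.

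At step $k$, use a deterministic loss $\mathcal L_k:\mathbb R^{D\times M}\to\mathbb R$ that has a Lipschitz gradient and does not depend on $n$ or $L$. Clip the full gradient at radius $\tau$. This setting includes the quadratic loss of [1, Appendix F.3], the logistic loss, and any fixed sequence of minibatches. A test input is one on which the losses do not depend.

**Proposition E.1.** *The bound of Theorem 3.1 holds for each output $f_{ai}^{(k)}$, with a constant that also depends on the inputs, on $D$ and on the losses.*

**Proof.** Let $\varepsilon_{k,ai}=\partial_{ai}\mathcal L_k(f^{(k)})$. The squared norm of the gradient is

$$
\Gamma_k=\sum_{a,b,i,j}\varepsilon_{k,ai}\,\varepsilon_{k,bj}\int_0^1\langle B_a^{(k)}(s),B_b^{(k)}(s)\rangle_n\,\langle Y_i^{(k)}(s),Y_j^{(k)}(s)\rangle_n\,ds .
$$

With $\gamma_{k,ai}=\eta\,\varepsilon_{k,ai}\,\psi(\Gamma_k)$, the identities (3) become

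$$
\begin{aligned}
Y_j^{(k)}(t)&=S_{0,t}W_0x_j-\sum_{r<k}\sum_{a,i}\int_0^{t^-}\gamma_{r,ai}\,\langle Y_i^{(r)}(s),Y_j^{(k)}(s)\rangle_n\,S_{s,t}B_a^{(r)}(s)\,ds,\\
B_b^{(k)}(t)&=S_{t,1}^\top\xi_b-\sum_{r<k}\sum_{a,i}\int_{t^+}^1\gamma_{r,ai}\,\langle B_a^{(r)}(s),B_b^{(k)}(s)\rangle_n\,S_{t,s}^\top Y_i^{(r)}(s)\,ds .
\end{aligned}
$$

Clipping still gives (2), so Proposition 3.3 applies to each state. Appendix B applies when $u$ and $v$ are normalized readouts or normalized columns of $W_0$. By bilinearity, Proposition 3.4 then holds for the vectors $W_0x_i$ and $\xi_a$.

Let $\mathcal U_k$ consist of these vectors and all states before step $k$, and run the induction of Section 3.2. Pairing the two identities with the earlier forward and backward states gives finite linear Volterra systems with regular coefficients. The inner products in the integrands are therefore regular. Substituting the identities shows that $\langle U,PU'\rangle_n$ is regular for all $U,U'\in\mathcal U_{k+1}$. In particular, the outputs $f_{ai}^{(k)}$ are regular. By Proposition 3.5, so are $\varepsilon_{k,ai}$, $\Gamma_k$ and $\gamma_{k,ai}$, which completes the induction. ∎
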